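\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,array,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\bigO}{\mathcal O}
\newcommand{\NCC}{\ensuremath{\textnormal{NCC}}\xspace}
\newcommand{\MPC}{\ensuremath{\textnormal{MPC}}\xspace}
\newcolumntype{L}[1]{>{\small\raggedright\arraybackslash}p{#1}}

\title{A Short Proof of the Schneider--Werthmann Simulation\\ of MPC in the Node-Capacitated Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schneider and Werthmann showed that a Massively Parallel Computation (\MPC) algorithm with $M\geq n$ machines of memory $S$ can be simulated with constant overhead in the $n$-node Node-Capacitated Clique (\NCC) of capacity $MS/n$. Their theorem applies to output-compatible problems on graphs of arboricity at most $MS/n^{1+\delta}$, for any constant $0<\delta<1$.

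We give a short, self-contained proof under the same hypotheses. Each node keeps one vector of power sums of its remaining neighbors, and a single subtraction replaces the iterated identification procedure of the original proof. The only communication routines are prefix sums and radix sort, both proved here. The additive overhead drops from $\bigO(1/\delta^4)$ to $\bigO(1/\delta^3)$ rounds.
\end{abstract}

\section{Introduction}

The massively parallel computation model $\MPC(M,S)$ \cite{KSV,BKS} and the node-capacitated clique $\NCC(C)$ \cite{AGG} both allow any two processors to communicate, and both limit the traffic of each processor. For $C=MS/n$ they move the same number of words per round. However, they receive a graph in different forms. An \MPC algorithm starts from a list of edges that is already cut into small pieces. An \NCC node starts from its entire neighborhood, which may be far larger than what it can transmit in a few rounds.

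Schneider and Werthmann \cite[Theorem~18]{SW} proved that this difference costs only constantly many rounds when $C$ exceeds the arboricity by a factor $n^\delta$, provided that $M\geq n$ and that the output conventions of the two models are compatible. This is their main simulation theorem, and our purpose is to simplify its proof. Their impossibility results and their simulation in the opposite direction are separate statements, which we do not treat.

\subsection{Models}

We use the models of \cite{SW}. The input is a simple graph $G=(V,E)$ with $n$ vertices, whose vertices and edges may carry labels of $\bigO(1)$ words. A word has $\Theta(\log n)$ bits and can hold an ID. Algorithms are deterministic and run in synchronous rounds. A message is a sequence of words, and its recipient sees who sent it. An algorithm must never exceed a bandwidth limit, either at a sender or at a recipient.

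\subparagraph*{Node-Capacitated Clique}
The processors of $\NCC(C)$ are the vertices of $G$, called nodes. Each node $v$ knows the set of all IDs, its neighborhood $N(v)$, its own label and the labels of its edges. Per round, it can send up to $C$ words and receive up to $C$ words, with arbitrary partners. Local computation is free.

\subparagraph*{Massively Parallel Computation}
The processors of $\MPC(M,S)$ are $M\leq\mathrm{poly}(n)$ machines, numbered $0,\dots,M-1$. Each stores up to $S$ words, and per round it can send up to $S$ words and receive up to $S$ words. The input consists of one record per edge, with the labels of the edge and its endpoints, and one record per vertex, so that isolated vertices are also represented. A single record fits on a machine. An algorithm has to be correct for \emph{every} placement of the records that respects the memory bound.

\subsection{Simulation Definition}

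A graph problem specifies the legal solutions for each input, and how the processors of each model represent a solution by their outputs. For a family $\mathcal P$ of problems, $\mathcal M_1\leq_{\mathcal P}\mathcal M_2$ means that a $T$-round algorithm for a problem of $\mathcal P$ in model $\mathcal M_1$ implies an $\bigO(T+1)$-round algorithm for it in model $\mathcal M_2$. The following condition allows nodes to report the outputs of the machines they emulate.

\begin{definition}[{Output compatibility \cite[Definition~10]{SW}}]\label{def:compatible}
Let $M\geq n$. A graph problem is \emph{output-compatible} if the following holds whenever the outputs of the $M$ machines represent a legal solution $s$. However the machines are divided among the nodes, with $\bigO(M/n)$ machines per node, we obtain a valid \NCC representation of $s$ by letting each node report the nonempty outputs of its machines.
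\end{definition}

The \emph{arboricity} of $G$ is the least number of forests that cover $E$. If it is at most $a$, then every set $U\subseteq V$ spans at most $a|U|$ edges. We use no other property of arboricity.

\subsection{Overview and Contributions}

We prove the theorem of Schneider and Werthmann in its full parameter range, with $1/\delta^3$ in place of their $1/\delta^4$. As in their proof, $n$ is taken to be sufficiently large for the fixed constant $\delta$.

\begin{theorem*}[cf.\ Thm.~\ref{thm:main}]
Let $\delta\in(0,1)$ be constant, $M\geq n$ and $MS\geq a n^{1+\delta}$. A $T$-round $\MPC(M,S)$ algorithm for an output-compatible problem on graphs of arboricity at most $a$ can be simulated in $\bigO(T+1/\delta^3)$ rounds of $\NCC(MS/n)$.
\end{theorem*}

\subparagraph*{The Common Plan}
Like \cite{SW}, we orient the edges with small out-degree, after which the input is balanced and the nodes can emulate the machines directly. The orientation comes from peeling: in each phase, all nodes with at most $k$ remaining neighbors leave the graph and take their remaining edges with them. For $k\approx an^{\delta/3}$ there are $\bigO(1/\delta)$ phases. The difficulty is that a node may lose too many neighbors to hear from each of them, yet it must find out which ones remain.

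\subparagraph*{The Original Proof}
In \cite{SW}, every phase contains an inner search. A node locates its remaining neighbors by repeatedly refining intervals of IDs, with one group aggregation per refinement. Two more aggregations then break ties and update degrees. All aggregations are carried out by simulating \MPC routines from the literature \cite{GSZ}.

\subparagraph*{Peeling by Subtraction}
We let each node maintain the power sums, with exponents $0,\dots,k$, of the IDs of its remaining neighbors. This \emph{sketch} always shows the remaining degree. As soon as that degree is at most $k$, it also shows the neighbors themselves. A phase therefore consists of one operation: each node subtracts the sketch of its departing neighbors. The same subtraction settles ties between adjacent nodes that leave together.

It remains to deliver the sketch that is to be subtracted. A departing node cannot prepare a sketch for each of its $k$ neighbors, since $k^2$ words may far exceed its capacity. Instead we sort the departing edges, which are just pairs of IDs, and expand them into sketches only afterwards. The sketch that a node needs is then the difference of two prefix sums. Table~\ref{tab:comparison} sets the two proofs side by side.

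\begin{table}[t]
\centering
\begin{tabular}{@{}L{.22\textwidth}L{.38\textwidth}L{.33\textwidth}@{}}
\toprule
Task & Proof in \cite{SW} & This proof\\
\midrule
Finding the remaining neighbors & $\bigO(1/\delta)$ interval refinements per phase (Thm.~15, Cor.~16) & one subtraction per phase\\
\addlinespace
Degrees and ties & two more aggregations per phase (Lem.~17) & read from the same sketch\\
\addlinespace
Basic routines & \MPC sorting and group aggregation, cited and then simulated (App.~A.1, Cor.~12) & prefix sums and radix sort, proved directly in \NCC (App.~\ref{sec:routines})\\
\addlinespace
Additive overhead & $\bigO(1/\delta^4)$ & $\bigO(1/\delta^3)$\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs. Numbers in the middle column refer to \cite{SW}.}
\label{tab:comparison}
\end{table}

\subsection{Further Related Work}

\subparagraph*{Simulations and Orientations}
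Earlier simulations relate the congested clique to \MPC with linear memory per machine \cite{HP,BDH}. Peeling with a raised degree threshold is due to Barenboim and Elkin \cite{BE}. Augustine et al.\ \cite{AGG} implemented peeling in the \NCC with logarithmic capacity. Their identification routine already cancels aggregated contributions of neighbors, but it relies on random hash functions.

\subparagraph*{Deterministic Sketches}
The idea of peeling a graph by subtracting from power sums is due to Becker et al.\ \cite{BMN}. In their setting a central referee collects all sketches and removes one vertex at a time. Montealegre and Todinca \cite{MT} prune with deterministic linear sketches in the broadcast congested clique, where every node sees all sketches. The finite-field sketch that we use, decoded by Newton's identities, appears in the work of Eppstein and Goodrich \cite{EG} and is closely related to set reconciliation \cite{MTZ}. Our contribution is to carry out the referee's computation within the \NCC capacity (Lemma~\ref{lem:delivery}), and to observe that this computation alone yields the orientation.

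\subparagraph*{Basic Routines}
Prefix sums by doubling and radix sort by prefix sums are classical \cite{HS}, as is the use of sorting followed by prefix sums to combine or copy values. Padding a sort with self-addressed dummies occurs, for another purpose, in \cite[Lemma~21]{SW}.

\section{\texorpdfstring{\MPC Simulation in \NCC}{MPC Simulation in NCC}}
\label{sec:simulation}

\subparagraph*{Preliminaries}
All algorithms below run in $\NCC(C)$ with $C=MS/n\geq an^\delta$, on a graph of arboricity at most $a$. Since the ID set is common knowledge, we name nodes by their ranks and write $V=\{1,\dots,n\}$. We may replace $a$ by $\min\{n,\lfloor C/n^\delta\rfloor\}$, which still bounds the arboricity and is known to all nodes. The lemmas assume $a\geq1$. Put
\[
b=\lceil n^{\delta/3}\rceil,\qquad k=2ab,\qquad L=\lceil 3/\delta\rceil .
\]
Then $b^L\geq n$ and $bk\leq 8an^{2\delta/3}\leq 8C/n^{\delta/3}$. Hence \emph{a round in which each node sends and receives $\bigO(bk)$ words respects the capacity}, once $n$ exceeds a constant that depends on $\delta$ and the label length. We assume this from now on.\footnote{For the boundedly many smaller values of $n$, the nodes can exchange their entire inputs one word at a time.}

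We use one communication routine, \emph{sort-and-sum}, which is stated and proved as Lemma~\ref{lem:sort} in Appendix~\ref{sec:routines}. Given at most $2k$ short records per node, it takes $\bigO(L^2)$ rounds to sort them into blocks of $2k$ consecutive records, one block per node. It also tells the holder of each record the total weight of all records up to that one. Weights may be vectors of length $\bigO(k)$, as long as they can be computed from the records.

\subsection{Neighborhood Sketches}

Let $p$ be the least prime larger than $n$, so $p\leq 2n$ by Bertrand's postulate. We regard $V$ as a subset of $\mathbb F_p$ and define the \emph{sketch} of a set $X\subseteq V$ as
\[
\sigma(X)=\sum_{x\in X}\big(1,x,x^2,\dots,x^k\big)\in\mathbb F_p^{k+1}.
\]
A sketch occupies $\bigO(k)$ words, and $\sigma(X\setminus Y)=\sigma(X)-\sigma(Y)$ whenever $Y\subseteq X$.

\begin{lemma}[cf.\ \cite{EG}]\label{lem:decode}
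From $\sigma(X)$ one can compute $|X|$, and if $|X|\leq k$ also $X$.
\end{lemma}

\begin{proof}
Write $\sigma(X)=(s_0,\dots,s_k)$ and $m=|X|$. Since $m\leq n<p$, the entry $s_0$ determines $m$. Suppose that $m\leq k$, and let $e_0=1,e_1,\dots,e_m$ be the elementary symmetric polynomials in the elements of $X$. Newton's identities state that $j e_j=\sum_{i=1}^{j}(-1)^{i-1}e_{j-i}s_i$ for $1\leq j\leq m$. Each such $j$ is invertible in $\mathbb F_p$, so we can compute $e_1,\dots,e_m$ in turn. This gives the polynomial $\prod_{x\in X}(z-x)=\sum_{j=0}^m(-1)^je_jz^{m-j}$, whose set of roots is $X$.
\end{proof}

Next we show that if every node names at most $k$ recipients, then each recipient can learn the sketch of the nodes that named it, no matter how many there are.

\begin{lemma}\label{lem:delivery}
Suppose that each node $u$ knows a set $X_u\subseteq V$ with $|X_u|\leq k$, and let $Y_v=\{u : v\in X_u\}$. Then in $\bigO(L^2)$ rounds every node $v$ can learn $\sigma(Y_v)$.
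\end{lemma}

\begin{proof}
Node $u$ creates a record $(v,u)$ of weight $\sigma(\{u\})$ for each $v\in X_u$, and $k$ dummy records $(u,n+1),\dots,(u,n+k)$ of weight zero. Only the pairs are stored, since they determine the weights. We apply sort-and-sum (Lemma~\ref{lem:sort}), adding weights as integer vectors and reducing modulo $p$ at the end. The holder of $(v,n+k)$ learns
\[
P_v=\sigma(Y_1)+\dots+\sigma(Y_v)
\]
and sends this vector to node $v$ and, if $v<n$, to node $v+1$. Node $v$ then computes $\sigma(Y_v)=P_v-P_{v-1}$, where $P_0=0$.

Because of the dummies, any two records of the form $(\,\cdot\,,n+k)$ are at least $k$ positions apart. A block of $2k$ consecutive records thus contains at most two of them. So in the last round each node sends at most four vectors and receives at most two, which is $\bigO(k)$ words.
\end{proof}

\subsection{Orientation and Simulation on Bounded Arboricity Graphs}

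With these two lemmas the nodes can peel the graph.

\begin{lemma}\label{lem:orientation}
In $\bigO(L^3)$ rounds the nodes can compute an orientation of $G$ with out-degree at most $k$, such that each node knows its out-neighbors.
\end{lemma}

\begin{proof}
Starting from $V_0=V$, define
\[
N_i(v)=N(v)\cap V_i,\qquad V_{i+1}=\{v\in V_i : |N_i(v)|>k\},\qquad R_i=V_i\setminus V_{i+1}.
\]
The degrees in $G[V_i]$ sum to at most $2a|V_i|$. If $V_{i+1}$ is nonempty, it follows that $k|V_{i+1}|<2a|V_i|$, that is, $|V_{i+1}|<|V_i|/b$. Since $b^L\geq n$, the set $V_L$ is empty, and the layers $R_0,\dots,R_{L-1}$ partition $V$. We direct an edge between different layers toward the later layer, and an edge within a layer toward the larger endpoint. The out-neighbors of $v\in R_i$ are then
\begin{equation}\label{eq:out}
N_{i+1}(v)\,\cup\,\{u\in N_i(v): u>v\}.
\end{equation}
They all lie in $N_i(v)$, so there are at most $k$ of them.

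The nodes compute these sets in phases $i=0,\dots,L-1$. At the start of phase $i$, each node knows whether it lies in $V_i$, and each $v\in V_i$ knows $\sigma(N_i(v))$. For $i=0$ this needs no communication. By Lemma~\ref{lem:decode}, each $v\in V_i$ can tell whether it lies in $R_i$, and if so it recovers $N_i(v)$. We apply Lemma~\ref{lem:delivery} with $X_u=N_i(u)$ for $u\in R_i$ and $X_u=\emptyset$ otherwise. For $v\in V_i$ we have $Y_v=N(v)\cap R_i$, so $v$ obtains
\[
\sigma(N_{i+1}(v))=\sigma(N_i(v))-\sigma(Y_v).
\]
If $v\in V_{i+1}$, this is the sketch it needs for the next phase. If $v\in R_i$, then $|N_{i+1}(v)|\leq k$, so $v$ recovers $N_{i+1}(v)$ as well and knows the set~\eqref{eq:out}. Each of the $L$ phases takes $\bigO(L^2)$ rounds.
\end{proof}

The rest is the direct emulation also used in \cite{SW}. We spell it out, including the handling of vertex labels and of the case that $n$ does not divide $M$.

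\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ be constant, $M\geq n$ and $MS\geq an^{1+\delta}$. Let $\mathcal P_a$ be the family of output-compatible problems on $n$-node graphs of arboricity at most $a$. Then $\MPC(M,S)\leq_{\mathcal P_a}\NCC(MS/n)$. More precisely, for all sufficiently large $n$, a $T$-round algorithm is simulated deterministically in $\bigO(T+1/\delta^3)$ rounds.
\end{theorem}

\begin{proof}
Let $\mathcal A$ be the given algorithm and put $q=\lfloor M/n\rfloor\geq 1$, so that $C/2\leq qS\leq C$. Machine $j$ is hosted by node $1+(j\bmod n)$. Every node thus hosts $q$ or $q+1$ machines.

\emph{Input.} If $a=0$, there are no edges, and each node just gives its vertex record to one of its machines. Otherwise we orient $G$ by Lemma~\ref{lem:orientation}. For each out-neighbor $v$, node $u$ creates a record with key $(v,u)$ and weight zero that contains the labels of $u$ and of the edge. Every edge now has exactly one record, which lacks only the label $\lambda(v)$ of its head. We read this label as an integer, and let each node $v$ add a record $(v,0)$ of weight $\lambda(v)$ and a record $(v,n+1)$ of weight $-\lambda(v)$. A node has at most $k+2\leq 2k$ records, so Lemma~\ref{lem:sort} applies. The total weight up to an edge record $(v,u)$ is exactly $\lambda(v)$, which completes that record.

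Each node now holds at most $2k$ edge records and its own vertex record. It restores the original IDs in them and distributes them among its machines. These have at least $C/2$ words of memory in total, hence room for $\Omega(C)$ records of constant size, whereas $2k+1=o(C)$. The result is a valid input placement for $\mathcal A$, obtained in $\bigO(L^3)=\bigO(1/\delta^3)$ rounds.

\emph{Rounds.} We split the machines into two classes, those numbered below $qn$ and the rest. A node hosts at most $q$ machines of each class. To emulate a round of $\mathcal A$, the nodes perform the local computations of their machines. They then go through the four ordered pairs of classes and deliver the messages from the first class of the pair to the second. For one pair, a node sends at most $qS\leq C$ words and receives at most $qS\leq C$ words. Two more rounds with the same pattern carry, in place of each word, the numbers of its source machine and of its target machine. A round of $\mathcal A$ therefore costs twelve rounds.

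\emph{Output.} Since $\mathcal A$ is correct for every input placement, the outputs of the machines represent a legal solution. Each node hosts at most $2M/n$ machines and reports their nonempty outputs. By Definition~\ref{def:compatible}, this represents the same solution in $\NCC(C)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGG}
J.~Augustine, M.~Ghaffari, R.~Gmyr, K.~Hinnenthal, C.~Scheideler, F.~Kuhn, and J.~Li.
Distributed computation in node-capacitated networks.
In \emph{SPAA}, 2019. arXiv:1805.07294.

\bibitem{BE}
L.~Barenboim and M.~Elkin.
Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition.
In \emph{PODC}, 2008.

\bibitem{BKS}
P.~Beame, P.~Koutris, and D.~Suciu.
Communication steps for parallel query processing.
In \emph{PODS}, 2013.

\bibitem{BMN}
F.~Becker, M.~Matamala, N.~Nisse, I.~Rapaport, K.~Suchan, and I.~Todinca.
Adding a referee to an interconnection network: What can(not) be computed in one round.
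In \emph{IPDPS}, 2011. arXiv:1009.4447.

\bibitem{BDH}
S.~Behnezhad, M.~Derakhshan, and M.~Hajiaghayi.
Semi-MapReduce meets congested clique.
arXiv:1802.10297, 2018.

\bibitem{EG}
D.~Eppstein and M.~T. Goodrich.
Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters.
\emph{IEEE Trans. Knowl. Data Eng.}, 23(2):297--306, 2011.

\bibitem{GSZ}
M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang.
Sorting, searching, and simulation in the MapReduce framework.
In \emph{ISAAC}, 2011.

\bibitem{HP}
J.~W. Hegeman and S.~V. Pemmaraju.
Lessons from the congested clique applied to MapReduce.
\emph{Theor. Comput. Sci.}, 608, 2015.

\bibitem{HS}
W.~D. Hillis and G.~L. Steele~Jr.
Data parallel algorithms.
\emph{Commun. ACM}, 29(12), 1986.

\bibitem{KSV}
H.~Karloff, S.~Suri, and S.~Vassilvitskii.
A model of computation for MapReduce.
In \emph{SODA}, 2010.

\bibitem{MTZ}
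Y.~Minsky, A.~Trachtenberg, and R.~Zippel.
Set reconciliation with nearly optimal communication complexity.
\emph{IEEE Trans. Inf. Theory}, 49(9), 2003.

\bibitem{MT}
P.~Montealegre and I.~Todinca.
Deterministic graph connectivity in the broadcast congested clique.
arXiv:1602.04095, 2016.

\bibitem{SW}
P.~Schneider and J.~Werthmann.
Simulations between massively parallel computing and distributed computing.
arXiv:2512.19326. Statement numbers refer to the version with this title.

\end{thebibliography}

\appendix
\section{\texorpdfstring{Basic \NCC Routines}{Basic NCC Routines}}
\label{sec:routines}

This appendix proves the sort-and-sum routine from scratch. The parameters $b$, $k$ and $L$ are those of Section~\ref{sec:simulation}, so a node may send and receive $\bigO(bk)$ words per round. A \emph{vector} here has $\bigO(k)$ integer entries of absolute value at most $\mathrm{poly}(n)$, and thus occupies $\bigO(k)$ words.

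\subparagraph*{Prefix sums.}
We use the doubling method with base $b$ in place of base $2$.

\begin{lemma}[cf.\ \cite{HS}]\label{lem:prefix}
Suppose that each node $v$ holds a vector $x_v$, all of the same length. Then in $2L$ rounds every node $v$ can learn $\sum_{u<v}x_u$ and $\sum_{u>v}x_u$.
\end{lemma}

\begin{proof}
Let $y_v^{(t)}=\sum_{v-b^t<u\leq v}x_u$, where $x_u=0$ for $u\leq 0$. Then $y_v^{(0)}=x_v$ and
\[
y_v^{(t+1)}=\sum_{j=0}^{b-1}y^{(t)}_{v-jb^t}.
\]
One step of this recurrence takes one round, in which each node sends and receives fewer than $b$ vectors. Since $b^L\geq n$, the first sum is $y_v^{(L)}-x_v$. The second is obtained by reversing the order of the nodes.
\end{proof}

\subparagraph*{Sort-and-sum.}
A \emph{record} consists of $\bigO(1)$ words and includes a \emph{key}, which is a pair of integers in $[0,n^3)$. This range covers the keys of Section~\ref{sec:simulation}, since $k\leq 2n^2$. Keys are ordered lexicographically. Each record has a \emph{weight}, a vector that any node can compute from the record. All weights have the same length.

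\begin{lemma}\label{lem:sort}
Suppose that each node holds at most $2k$ records and that all keys are distinct. Then in $\bigO(L^2)$ rounds the nodes can achieve the following for every $r$: node $\lceil r/(2k)\rceil$ holds the record with the $r$-th smallest key, and knows the total weight of the $r$ smallest records.
\end{lemma}

\begin{proof}
Since $b^L\geq n$, we can write each key as a string of $6L$ digits in base $b$. We view the records as one list, ordered first by node and then by position within the node. Radix sort makes one stable sorting pass over this list for each digit, starting with the least significant.

In a pass, each node counts how often each of the $b\leq k$ digit values occurs among its records, and we apply Lemma~\ref{lem:prefix} to these count vectors. The new rank $r$ of a record with digit $d$ at node $v$ is the sum of three numbers:
\begin{itemize}
\item the number of records with digit at most $d$ at nodes before $v$;
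\item the number of records with digit less than $d$ at nodes after $v$;
\item its rank among the records of $v$, when these are stably sorted by the digit.
\end{itemize}
Node $v$ knows all three, and sends the record together with $r$ to node $\lceil r/(2k)\rceil$. The ranks are distinct and at most $2kn$, so each node sends and receives at most $2k$ records. A pass takes $2L+1$ rounds, and after $6L$ passes the list is sorted.

Finally, each node adds up the weights of its records, and we apply Lemma~\ref{lem:prefix} to these totals. Every node then knows the total weight held by all earlier nodes, and computes the required sums locally.
\end{proof}

\end{document}
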